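# When Distance-Based Repulsion Guarantees Collision Avoidance for High-Order Agents with Linearly Bounded Nominal Dynamics

Claude

*Autonomous unpublished manuscript*

## Abstract

*This paper determines when a distance-based repulsive input keeps agents of order $n\ge3$ in $\mathbb R^p$ collision-free from every collision-free initial state. The bodies are round, with a common positive safety distance and a common nonincreasing repulsion law $g$. The nominal closed loop is any static, locally Lipschitz feedback of at most linear growth, and it may switch arbitrarily. At least one body, a leader or an obstacle, follows a prescribed path; if several do, a follower initially fits between any two of them. The system is shown to be safe if and only if it consists of one follower and one such body, $\int_0^1 r^{n-2}g(r)\,dr=\infty$, and either $n\le4$ or $p=1$. Order five is therefore critical. From that order on, in dimension at least two, every law strong enough to stop head-on collisions produces a trajectory that circles a single obstacle infinitely often in finite time.*

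## Nomenclature

- $n,\ p$: order of the agents and dimension of the physical space.
- $N,\ M$: numbers of followers and of passive bodies (leader and obstacles).
- $x_i,\ X$: position of body $i$ and stacked state of the followers.
- $d_{ij},\ \nu_{ij}$: clearance $|x_i-x_j|-1$ and unit vector $(x_i-x_j)/|x_i-x_j|$.
- $F_i,\ g$: nominal closed-loop term and repulsion law.
- $r^+,\ r^-$: positive and negative parts of $r$.
- $C,\ c$: positive constants that may change from line to line.

## 1 Introduction

Repulsive potentials are a standard way to add collision avoidance to a tracking or formation controller [3–5]. For first- and second-order agents, their guarantee comes from energy. A bound on the total energy bounds the potential, and an unbounded potential then keeps the bodies apart. This argument applies to every collision-free initial state, and it remains the basis of current results [6, 7].

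Koulong and Pakniyat [1, 2] use distance-based repulsion for Brunovsky agents of order $n$. In [1] they assert safety for $n\ge3$ under switching topologies, using high-order barrier functions [8] and a gain rule built from bounds on an operating region. For $n\ge3$, however, the energy is indefinite and no longer bounds the potential. This raises a question. *For which orders, dimensions and numbers of bodies does some repulsion law make every collision-free state safe, and how singular must that law be?*

The closest earlier results concern different problems. Integral tests for singular solutions of scalar higher-order equations are classical [9], and the head-on criterion below is of that type. Oscillatory blow-up is known for scalar fourth-order equations with superlinear restoring forces [10]. Repulsive fourth-order equations also arise in variational collision avoidance [11], where the guarantees concern minimizers of a boundary value problem. To our knowledge, none of these works decides the question above or identifies a critical order.

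Several ideas are borrowed. Rotation at a constant rate in logarithmic time occurs in chattering optimal control [12, 13]. The estimate used to construct such a motion combines two multipliers, as in the Popov criterion [14]. A body shuttling ever faster between others is the mechanism of noncollision singularities in celestial mechanics [15]. The selection of an orbit by degree follows the method of covering relations [16].

Under Assumptions 2.1–2.3 below, the contributions are:

1. A sharp safety guarantee for one follower and one passive body, valid in every dimension for $n=3,4$ and for every order on a line.
2. A proof that no repulsion law protects even a single round obstacle when $n\ge5$ and $p\ge2$.
3. A proof that no law is safe for three or more bodies when $n\ge3$, even in unbounded space.
4. The resulting necessary and sufficient condition, which does not depend on the nominal gains, the communication graphs or the dwell time.

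Section 2 sets up the model and Section 3 collects the tools. Section 4 gives the classification, Section 5 applies it to specific laws, and Section 6 concludes. The constructions of unsafe trajectories are in the Appendix.

## 2 Problem Formulation

Fix $n\ge3$ and $N,M,p\ge1$. Bodies $1,\dots,N$ are followers. Bodies $N+1,\dots,N+M$ are *passive*, meaning that they follow prescribed paths. The safety distance between centers is normalized to one. With $X=(x_i,\dot x_i,\dots,x_i^{(n-1)})_{i\le N}$, the closed loop is

$$x_i^{(n)}=F_i(t,X)+\sum_{j\ne i}g(d_{ij})\,\nu_{ij},\qquad i=1,\dots,N,\tag{1}$$

where $j$ ranges over all other bodies.

**Assumption 2.1.** The passive paths belong to $W^{n,\infty}_{\rm loc}([0,\infty))$. If $M\ge2$, their mutual distances at $t=0$ exceed $2$.

**Assumption 2.2.** The map $F$ is measurable in $t$ and locally Lipschitz in $X\in\mathbb R^{Nnp}$, locally uniformly in $t$. For every $T$ there is $C_T$ such that $|F(t,X)|\le C_T(1+|X|)$ for $t\le T$.

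**Assumption 2.3.** The law $g:(0,\infty)\to[0,\infty)$ is nonincreasing and locally Lipschitz.

The term $F_i$ collects the agent's own dynamics, its disturbance and its nominal input. Assumption 2.2 allows heterogeneous globally Lipschitz dynamics, bounded disturbances, and linear consensus feedback with any gains over any switching among finitely many graphs.

**Definition 2.1.** A state is *collision-free* if $d_{ij}>0$ for every follower $i$ and every $j\ne i$. System (1) is *safe* if every solution that starts from a collision-free state, at any time $t_0\ge0$, exists and is collision-free on $[t_0,\infty)$. A collision-free solution on $[t_0,T)$, with $T<\infty$, is *singular* if it has no collision-free continuation to $T$.

The relevant strength condition on the law is

$$\int_0^1 r^{\,n-2}g(r)\,dr=\infty .\tag{2}$$

For $n=2$, this would be the familiar requirement that the potential be unbounded.

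## 3 Methodology

### 3.1 Relative Dynamics

In this section $N=M=1$. Put $z=x_1-x_2$, $d=|z|-1$, $\nu=z/|z|$ and $Z=(z,\dots,z^{(n-1)})$. Then

$$z^{(n)}=f(t,Z)+g(d)\nu,\qquad |f|\le C(1+|Z|)\tag{3}$$

on bounded time intervals. We move the bounded term $\min\{g(d),g(1)\}\nu$ into $f$, taking its magnitude to be $g(1)$ for $d\le0$. We may therefore assume that **$g$ vanishes on $[1,\infty)$**. This does not affect (2).

**Lemma 3.1.** *Consider a collision-free solution on $[t_0,T)$, with $T<\infty$, and let $G(t)=1+\int_{t_0}^tg(d(s))\,ds$. Then*

$$|Z|+|f|\le CG.\tag{4}$$

*If the solution is singular, then $\liminf_{t\to T}d(t)=0$.*

*Proof.* Gronwall's inequality gives (4). If $d$ is bounded away from zero, then $G$ and $Z$ are bounded, and the solution continues. ∎

We will also use the following fact. If $H\ge0$ is nondecreasing on $[t_0,T)$ and $\beta>0$, then splitting the integral at $T-\beta$ gives

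$$\int_{t_0}^tH\le\beta H(t)+C_\beta .\tag{5}$$

### 3.2 Head-On Approach

**Lemma 3.2.** *If (2) fails, then (3) is not safe.*

*Proof.* Take a unit vector $e$ and a small $b>0$. Start at $t=0$ with $z=(1+b)e$, $\dot z=-e$ and all higher derivatives zero.

As long as $t\le4b$, $d>0$ and $|\dot z+e|\le\frac12$, we have $\nu=e+O(b)$ and hence $\dot d\le-\frac14$. Thus $g(d(s))$ is nondecreasing, $G(s)\le1+g(d(s))$, and $d(s)\ge(t-s)/4$ for $s\le t$. Taylor's formula and (4) give

$$|\dot z(t)+e|\le C\int_0^{4b}\tau^{n-2}\bigl(1+g(\tau/4)\bigr)\,d\tau ,$$

with $C$ independent of $b$. For small $b$ this is less than $\frac12$. The velocity bound therefore persists, and $d$ reaches zero by time $4b$. ∎

**Lemma 3.3.** *If (2) holds, then no singular solution satisfies*

$$\int_{t_0}^T(T-t)^{n-1}g(d(t))\,dt<\infty .\tag{6}$$

*Proof.* Suppose that one does. By (4) and (6), $\int^T(T-t)^{n-2}|f|\,dt<\infty$. Taylor's formula shows that $z(t)$ has a limit $e$, and $|e|=1$ by Lemma 3.1. Put

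$$S(t)=\int_{t_0}^t\frac{(t-s)^{n-2}}{(n-2)!}\,g(d(s))\,ds .$$

This function is nondecreasing. Since $\nu\to e$, we have $\dot z=Se+o(S)+O(1)$.

If $S$ were bounded, then $d(t)\le C(T-t)$. Monotonicity of $g$ and (2) would then force $S\to\infty$. Hence $S\to\infty$, and so $\dot d=\nu\cdot\dot z>0$ near $T$. This is incompatible with $d>0$ and $d\to0$. ∎

### 3.3 The Rotating Mode

Let $t=T-e^{-s}$ and $D=d/ds$. Then

$$\frac{d^n}{dt^n}=e^{ns}P(D),\qquad P(\mu)=\mu(\mu+1)\cdots(\mu+n-1).$$

The planar motion $z=e^{i\omega s}$ requires a purely outward force exactly when $P(i\omega)>0$. For $x>0$,

$$P(ix)=\rho(x)\,e^{i(\pi/2+\Theta(x))},\qquad \rho(x)=|P(ix)|,\qquad\Theta(x)=\sum_{k=1}^{n-1}\arctan\frac xk .$$

The function $\Theta$ increases from $0$ to $(n-1)\pi/2$. It therefore takes the value $3\pi/2$ **if and only if $n\ge5$**. For such $n$, define $\omega$, $Q$ and $A$ by

$$\Theta(\omega)=\tfrac{3\pi}2,\qquad Q=P(i\omega)>0,\qquad A(\mu)=\tfrac12\bigl[P(\mu+i\omega)+P(\mu-i\omega)\bigr]-Q .$$

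**Lemma 3.4.** *For $n\ge5$, the polynomial $A(\mu)/\mu$ has no root on the imaginary axis.*

*Proof.* We have $A(0)=0$ and $A'(0)=Q\sum_{k=1}^{n-1}k/(k^2+\omega^2)>0$. Suppose that $A(ix)=0$ for some $x>0$.

The ratio $\rho(x)/x$ is strictly increasing. If $x\ge\omega$, this gives $\rho(x+\omega)>\rho(x-\omega)+2Q$, which is impossible. Hence $x<\omega$, and

$$\rho(\omega+x)e^{i\alpha}+\rho(\omega-x)e^{i\beta}=2Q,$$

where $\alpha=\Theta(\omega+x)-\Theta(\omega)$ and $\beta=\Theta(\omega)-\Theta(\omega-x)$.

Strict concavity of $\Theta$ gives $0<\alpha<\beta<3\pi/2$, so the imaginary part forces $\beta>\pi$. Then $\Theta(\omega-x)<\pi/2\le\Theta(\omega/3)$. It follows that $x>2\omega/3$ and $\rho(\omega-x)<Q/3$. Comparing real and imaginary parts now yields $\alpha<\arctan\frac16$.

On the other hand,

$$\alpha\ge\Theta(5\omega/3)-\Theta(\omega)=\sum_{k=1}^{n-1}\arctan\frac{2r_k}{3+5r_k^2},\qquad r_k=\frac\omega k .$$

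Note that $\omega<6$, because $\arctan2+\arctan3=\frac{3\pi}4<\arctan6+\arctan\frac32$. If $\omega\ge\frac13$, then $r_1$ or $r_3$ lies in $[\frac13,2]$, and that term alone exceeds $\arctan\frac16$. If $\omega<\frac13$, each term is at least $r_k/2$, so $\alpha\ge\Theta(\omega)/2=3\pi/4$. Both cases are contradictory. ∎

### 3.4 Motion Along a Stiff Wall

The next lemma controls the clearance of a rotating follower, uniformly in the shape of the law. Let

$$\mathcal L=D^n+\tbinom n2D^{n-1}+1 .$$

Its symbol has no imaginary root, since it equals $1$ at the origin and is nonreal elsewhere on the imaginary axis.

**Lemma 3.5.** *Let $Q>0$. There are $\gamma,C_1>0$ such that, for every $\delta>0$, some $\eta>0$ has the following property. Suppose that:*

- *$K\ge3Q$, and $q:\mathbb R^2\to[0,K]$ is locally Lipschitz, nonincreasing in its second variable $u$, and satisfies $|\partial_sq|\le nq$;*
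- *$q=K$ for $u\le0$, $q\le\eta$ for $u\ge\eta$, and $q=0$ for $u\ge1$;*
- *$m$ is Lipschitz, $|m-Q|+|Dm|\le\gamma$, and $|h|\le\eta$.*

*Then every solution $u\in W^{n,\infty}(\mathbb R)$ of*

$$\mathcal Lu=q(s,u)-m(s)+h(s)\tag{7}$$

*satisfies $\max_{j<n}\|D^ju\|_\infty\le\delta$ and $\int_J q(s,u(s))\,ds\le C_1$ on every unit interval $J$.*

*Proof.* See Appendix A.1. ∎

## 4 Main Result

### 4.1 Classification of Safe Systems

**Theorem 4.1.** *Let $n\ge3$, and let Assumptions 2.1–2.3 hold. System (1) is safe if and only if all three of the following conditions hold:*

1. *Number of bodies: $N=M=1$.*
2. *Strength: the law satisfies (2).*
3. *Order: $n\le4$ or $p=1$.*

*Proof.* **Part 1: Sufficiency.** Assume the three conditions and suppose that a singular solution exists. By Lemma 3.3, it is enough to prove (6). Throughout, $g$ stands for $g(d(t))$.

*The case $p=1$.* We may assume $z>1$. By (4) and (5),

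$$z^{(n-1)}\ge G-C-C\int_{t_0}^tG\ge\tfrac12G-C .$$

Integrate $n-1$ times and evaluate along times at which $d\to0$. This gives (6).

*Preliminaries for $n=3,4$.* Move $t_0$ close to $T$, with $|z(t_0)|<2$. Put

$$I=\tfrac12|z|^2,\qquad\lambda=1+\sum_{j\le n-2}|z^{(j)}|,\qquad\|\lambda\|_J=\|\lambda\|_{L^2(J)} .$$

Then $|f|\le C(\lambda+|z^{(n-1)}|)$ and $\int_{t_0}^t\lambda^2\le C+C\int_{t_0}^t|z^{(n-2)}|^2$.

On every interval $J$ of length $\ell$,

$$\sup_J|z^{(n-1)}|\le C\ell^{-3/2}\|\lambda\|_J+2\int_Jg .\tag{8}$$

To see this, average $z^{(n-1)}$ against a bump function in $J$ and integrate by parts. The average is at most $C\ell^{-3/2}\|\lambda\|_J$. The oscillation of $z^{(n-1)}$ is at most $\int_Jg+C\ell\sup_J|z^{(n-1)}|+C\ell^{1/2}\|\lambda\|_J$, and the middle term is absorbed because $\ell$ is small.

Call a component of $\{s\in(t_0,t):|z(s)|>2\}$ an *excursion*. On an excursion $J$ we have $g=0$ and $|z|\le2+\int_J|\dot z|$. Summing over excursions and using (4) and (8),

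$$\int_{t_0}^t|z|\,|z^{(n-1)}|\le C\int_{t_0}^tG+C\sum_J\ell_J^{-1/2}\|\lambda\|_J\int_J|\dot z| .\tag{9}$$

*The case $n=3$.* Here $I'''=|z|g+z\cdot f+\frac32\frac d{dt}|\dot z|^2$. Let $\mathcal Y(t)=\int_{t_0}^t(G+|\dot z|^2)$. Since $\int_J|\dot z|\le\ell_J^{1/2}\|\lambda\|_J$, inequality (9) gives $\int_{t_0}^t|z||f|\le C+C\mathcal Y$. Hence

$$I''\ge G+|\dot z|^2-C-C\mathcal Y .$$

Integrating and using (5) gives $I'\ge\frac12\mathcal Y-C$. One more integration, evaluated along times at which $d\to0$, proves (6).

*The case $n=4$.* Define the potential and the energy by

$$U(d)=\int_d^\infty g(r)\,dr,\qquad E=\dot z\cdot z'''-\tfrac12|\ddot z|^2+U(d).$$

Direct differentiation gives

$$\dot E=\dot z\cdot f,\qquad I''''=|z|g-4U+5|\ddot z|^2+4E+z\cdot f .$$

Monotonicity of the law implies $U(d)\le g(d)/8+g(1/8)$. With $H(t)=G(t)+\int_{t_0}^t\lambda^2$, it follows that

$$I'''\ge cH-C-CR,\qquad R(t)=\int_{t_0}^t\bigl(|z|+(t-s)|\dot z|\bigr)\bigl(\lambda+|z'''|\bigr)\,ds.\tag{10}$$

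If $H$ is bounded, (6) is immediate. Otherwise it suffices to prove $R=o(H)$, because three integrations of $I'''\ge cG-C$ then give (6).

Let $\mu(t)=\sup_{[t_0,t]}(|z|+|\dot z|)$. The Cauchy–Schwarz inequality on short terminal intervals gives $\mu=o(H^{1/2})$. The terms of $R$ containing $\lambda$ are therefore $O(\mu H^{1/2})=o(H)$. By (9) and (5),

$$\int_{t_0}^t|z||z'''|\le o(H)+C\mu\sum_J\ell_J^{1/2}\|\lambda\|_J=o(H).$$

It remains to estimate $\int(t-s)|\dot z||z'''|\,ds$. Let $a\le t$ be the last time at which $|z|\le2$. By (8), the interval $[a,t]$ contributes at most $C\mu H^{1/2}$. We claim that

$$\int_{t_0}^a|\dot z||z'''|\le CH(a)\qquad\text{whenever }|z(a)|\le2.\tag{11}$$

Given (11), the interval $[t_0,a]$ contributes at most $C_\beta+C\beta H(t)$ for every $\beta>0$, by splitting at $T-\beta$. This gives $R=o(H)$.

To prove (11), write $\Lambda_J=\int_J|\dot z|$. Call $J$ *bent* if $\Lambda_J$ is at least twice the distance between the endpoints of the arc $z(J)$. Comparing $\dot z$ with its mean on a bent interval gives $\Lambda_J\le2\ell^{3/2}\|\lambda\|_J$. By (8),

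$$\Lambda_J\sup_J|z'''|\le C\|\lambda\|_J^2+2\Lambda_J\int_Jg .\tag{12}$$

Call an excursion in $(t_0,a)$ *long* if $\Lambda_J\ge8$. There are finitely many long excursions. Each is bent and has $g=0$, so (12) bounds their total contribution by $CH(a)$.

On each remaining interval, $|z|\le6$. Cut it, starting from the right, into pieces of arc length $24$ and one shorter leftover piece. The full pieces are bent, so (12) bounds their total contribution by $CH(a)$.

On a leftover piece $J$, Eqn. (3) gives

$$\sup_J|z'''|\le2|z'''(\min J)|+C\int_J(g+\lambda).$$

The point $\min J$ is either $t_0$ or the end of a long excursion $J^-$. In the second case, (12) gives $|z'''(\min J)|\le C\|\lambda\|_{J^-}^2$. Each long excursion is used once in this way, and $\lambda\le\lambda^2$. Summation proves (11).

**Part 2: Necessity.** Condition 1 is necessary by Proposition 4.3 below. Given condition 1, condition 2 is necessary by Lemma 3.2. Given both, condition 3 is necessary by Proposition 4.2. ∎

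### 4.2 Spirals Around a Single Body

**Proposition 4.2.** *Let $N=M=1$, $n\ge5$ and $p\ge2$, and let Assumptions 2.1–2.3 and (2) hold. For every $T>0$ and $0<\epsilon<\omega$, there is a singular solution on some interval $[t_0,T)$ with*

$$0<d(t)\le\epsilon,\qquad\bigl|(T-t)\dot\vartheta(t)-\omega\bigr|\le\epsilon ,$$

*where $\vartheta$ is the polar angle of the first two coordinates of $z$. In particular, the follower makes infinitely many turns before time $T$, and $\liminf_{t\to T}d(t)=0$.*

*Proof.* See Appendix A.2. ∎

### 4.3 Rebounds Among Three Bodies

**Proposition 4.3.** *Let $n\ge3$ and $N+M\ge3$, and let Assumptions 2.1–2.3 hold. Then some collision-free state at $t=0$ has no collision-free solution on $[0,1]$.*

*Proof.* See Appendix A.3. ∎

**Remark 4.1.** For short-range laws, raising the gain does not remove the unsafe states of Proposition 4.3 from a fixed bounded set. The proof gives a number $\epsilon>0$ and a compact disc of initial states, both independent of the law. This disc contains an unsafe state for every law that vanishes on $[\epsilon,\infty)$.

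## 5 Numerical Example

The values in this section come from closed-form expressions. Consider one follower and one passive body. A law with $g(d)\sim\Gamma d^{-\alpha}$ and $\Gamma>0$ satisfies (2) exactly when $\alpha\ge n-1$.

The obstacle law of [1], with unit inner radius and applied along the outward normal, is

$$g(d)=\Gamma\left[\frac{\bigl(R^2-(1+d)^2\bigr)^+}{(1+d)^2-1}\right]^2 .$$

It has $\alpha=4$. Theorem 4.1 gives the following verdicts for every gain $\Gamma$ and every nominal term satisfying Assumption 2.2.

| Law | $n=3,4$ | $n=5$ | $n\ge6$ |
|---|---|---|---|
| Bounded law, or logarithmic barrier ($\alpha=1$) | unsafe | unsafe | unsafe |
| Khatib's potential [3] ($\alpha=3$) | safe | unsafe | unsafe |
| Obstacle law of [1] ($\alpha=4$) | safe | safe only if $p=1$ | unsafe |
| $g(d)=e^{1/d}$ | safe | safe only if $p=1$ | safe only if $p=1$ |

For $n=5$,

$$P(i\omega)=10\omega^4-50\omega^2+i(\omega^5-35\omega^3+24\omega).$$

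Hence $\omega^2=(35+\sqrt{1129})/2$, so $\omega\approx5.857$ and $Q\approx1.005\times10^4$. The limiting motion $z=e^{-i\omega\log(T-t)}$ obeys $z^{(5)}=Q(T-t)^{-5}z$. Each revolution lasts $e^{-2\pi/\omega}\approx0.342$ times as long as the one before. A purely outward force thus holds the follower against the obstacle while driving its speed to infinity.

## 6 Conclusion

Under Assumptions 2.1–2.3, distance-based repulsion gives a global safety guarantee for agents of order at least three in only two situations. Both involve one follower and one passive body, and they require either $n\le4$ or motion on a line. In both, condition (2) is exact. In every other case, a guarantee must restrict the initial states or use a different kind of feedback, such as a barrier that depends on derivatives [8].

The classification does not cover superlinear nominal terms, controllers with internal states, or unequal interaction laws. It therefore does not apply directly to the full adaptive scheme of [1]. The constructed unsafe states have large derivatives. Determining the size of the safe region, and whether the unsafe set has measure zero for strong laws when $p\ge2$, are natural next problems.

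## Appendix A: Construction of Unsafe Trajectories

Auxiliary symbols are local to each subsection. We use one standard fact about linear equations. Suppose a polynomial of degree $k$ has no root on $\operatorname{Re}\mu=-\sigma$. Convolution with its Green's function then inverts the corresponding operator on $e^{-\sigma s}L^\infty(\mathbb R)$, and bounds $k$ derivatives in that space.

### A.1 Proof of Lemma 3.5

Fix $s_*\in\mathbb R$ and let $\phi(s)=\gamma/\cosh(\gamma(s-s_*))$. Then $\int\phi=\pi$ and $|D^j\phi|\le C\gamma\phi$ for $1\le j\le n+1$. Put $k=\lceil n/2\rceil$ and

$$a_j=\int\phi\,|D^ju|^2,\qquad b=\int\phi\,(Qu^++Ku^-),\qquad\kappa=\int\phi\,(q+1).$$

Until $\gamma$ is fixed, constants depend only on $n$ and $Q$.

The usual interpolation inequality on intervals, over which $\phi$ varies little, gives $\sum_{j\le k}a_j\le C(a_0+a_k)$. It also gives $a_j\le\beta a_0+C_\beta a_k$ for $1\le j\le k$, once $\gamma$ is small in terms of $\beta$. Multiplying (7) by $\phi$ and integrating by parts gives

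$$\kappa\le C(1+b).\tag{13}$$

*The multiplier $\phi\,Du$.* Exactly one of $n$ and $n-1$ is odd, and it equals $2k-1$. Integration by parts therefore gives

$$\int\phi\,Du\,\mathcal Lu=\pm c_na_k+O(\gamma)(a_0+a_k),\qquad c_n\in\bigl\{1,\tbinom n2\bigr\}.$$

Let $W(s,u)=\int_u^1q(s,r)\,dr$. The hypotheses on $q$ imply

$$W=Ku^-+W(s,u^+),\qquad 0\le W(s,u^+)\le\eta(q+1),\qquad|\partial_sW|\le n\,W(s,u^+).$$

Since $q\,Du=\partial_sW-D[W(s,u(s))]$, we obtain $|\int\phi\,q\,Du|\le\gamma b+C\eta\kappa$. Moreover,

$$\Bigl|\int\phi\,m\,Du\Bigr|=\Bigl|\int D(\phi m)\,u\Bigr|\le C\gamma b,\qquad\Bigl|\int\phi\,h\,Du\Bigr|\le\eta(\pi+a_1).$$

Together with (13), these estimates give

$$a_k\le C(\gamma+\eta)(a_0+a_k+b)+C\eta .\tag{14}$$

*The multiplier $\phi u$.* Take $\gamma+\eta\le Q/2$. Since $u^+q\le\eta(q+1)$ and $K\ge3Q$,

$$\int\phi\,u\,(q-m+h)\le\eta\kappa-\tfrac12b .$$

On the left side of (7), integration by parts gives

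$$\int\phi\,u\,\mathcal Lu\ge a_0-Ca_{\lfloor n/2\rfloor}-C\gamma(a_0+a_k).$$

Interpolation and (13) now yield

$$a_0+b\le Ca_k+C(\gamma+\eta)(a_0+a_k+b)+C\eta .\tag{15}$$

Fix $\gamma$ small and take $\eta$ smaller. Then (14) and (15) imply $a_0+a_k+b\le C\eta$. Since $s_*$ is arbitrary, every unit interval $J$ satisfies

$$\int_Ju^2\le C\eta,\qquad\int_Jq\le C_1 .$$

*Uniform smallness.* The Green's function of $\mathcal L$ and its first $n-1$ derivatives are bounded and decay exponentially. Hence $\max_{j<n}\|D^ju\|_\infty\le C$. Since $q\ge0$, Eqn. (7) then gives $D^nu\ge-C$.

For $0<r<1$, average $D^{n-1}u$ against nonnegative bump functions in $(s-r,s)$ and in $(s,s+r)$. Integration by parts bounds each average by $C_r\sqrt\eta$. The one-sided bound on $D^nu$ then gives

$$|D^{n-1}u(s)|\le C_r\sqrt\eta+Cr .$$

Choose $r$ and then $\eta$ small. Interpolation with the local $L^2$ bound makes the lower derivatives small as well. ∎

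### A.2 Proof of Proposition 4.2

It suffices to treat small $\epsilon$.

**Step 1: Coordinates.** In the variable $s=-\log(T-t)$, Eqn. (3) reads

$$P(D)z=e^{-ns}g(d)\nu+\hat f .$$

Here $|\hat f|\le Ce^{-s}$ as long as $z,\dots,D^{n-1}z$ are bounded. Identify $\mathbb R^p$ with $\mathbb C\times\mathbb R^{p-2}$ and write

$$z=\varrho\,(e^{i\vartheta},y),\qquad\vartheta=\omega s+v,\qquad\varrho=\frac{1+u}{\sqrt{1+|y|^2}} .$$

Thus $d=u$. If $p=2$, omit $y$. Denote the jets by

$$\mathbf u=(u,\dots,D^{n-1}u),\qquad\mathbf v=(Dv,\dots,D^{n-1}v),\qquad\mathbf y=(y,\dots,D^{n-1}y).$$

Let $\mathcal W=e^{-i\vartheta}P(D)(\varrho e^{i\vartheta})$. Its terms of order $n$ are $D^n\varrho+i\varrho D^nv$. To first order in $\varrho-1$ and $v$,

$$\mathcal W=Q+P(D+i\omega)(\varrho-1)+i\bigl(P(D+i\omega)-Q\bigr)v .$$

With $\hat f=(\hat f_1,\hat f_2)$, the tangential equations are

$$\operatorname{Im}\mathcal W=\operatorname{Im}(e^{-i\vartheta}\hat f_1),\qquad P(D)(\varrho y)-y\operatorname{Re}\mathcal W=\hat f_2-y\operatorname{Re}(e^{-i\vartheta}\hat f_1).$$

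Neither contains $g$, and $D^n\varrho$ cancels from the second. For small jets, division by $\varrho$ puts them in the form

$$A(D)v=R_1,\qquad|R_1|\le C\bigl(|\mathbf u|+|\mathbf y|+|\mathbf v|^2+e^{-s}\bigr),\tag{16}$$

$$(P(D)-Q)y=R_2,\qquad|R_2|\le C\bigl((|\mathbf u|+|\mathbf v|+|\mathbf y|)\,|\mathbf y|+e^{-s}\bigr).\tag{17}$$

For the radial equation, use

$$\nu\cdot P(D)z=\sum_{j=0}^n\frac1{j!}\,D^j(1+u)\;\nu\cdot P^{(j)}(D)\nu .$$

Because $\nu\cdot D\nu=0$, the terms with $j\ge n-1$ sum to $D^nu+\binom n2D^{n-1}u$. Differentiating $|\nu|^2=1$ shows that each $\nu\cdot D^l\nu$, for $l\le n$, is a smooth function of $(\mathbf v,\mathbf y)$. The radial equation is therefore

$$\mathcal Lu=e^{-ns}g(u)-\mathfrak m(u,\dots,D^{n-2}u,\mathbf v,\mathbf y)+R_0,\qquad|R_0|\le Ce^{-s},\tag{18}$$

where $\mathfrak m$ is smooth and $\mathfrak m(0)=Q$. Each $R_j$ is measurable in $s$ and continuous in $(v,\mathbf u,\mathbf v,\mathbf y)$.

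**Step 2: A truncated problem.** Choose $\sigma\in(0,1)$ such that $P-Q$ has no root on $\operatorname{Re}\mu=-\sigma$. Take $s_0$ with $e^{-s_0}\le\min\{\epsilon^3,T\}$. For $K\ge3Q$, define

$$q_K(s,u)=\min\{K,\ e^{-n\max(s,s_0)}g(u)\}\quad(u>0),\qquad q_K=K\quad(u\le0).$$

This function is locally Lipschitz, because (2) implies $g(0^+)=\infty$.

For $u\in W^{n,\infty}(\mathbb R)$, put

$$\tilde u=(D+1)^{1-n}\operatorname{sat}\bigl[(D+1)^{n-1}u\bigr],$$

where sat truncates to $[-\epsilon^2,\epsilon^2]$. The derivatives of $\tilde u$ of order less than $n$ are $O(\epsilon^2)$. Also, $\tilde u=u$ whenever $\max_{j<n}\|D^ju\|_\infty\le\delta:=2^{1-n}\epsilon^2$.

Let $\mathcal K$ consist of the triples $(u,v,y)$ with $\|u\|_{W^{n,\infty}(\mathbb R)}\le C_K$ and $v(s_0)=0$ that satisfy, on $[s_0,\infty)$,

$$|D^jv|\le\epsilon\quad(1\le j\le n),\qquad|D^jy|\le\epsilon^2e^{-\sigma(s-s_0)}\quad(0\le j\le n).$$

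This convex set is compact under locally uniform convergence of the derivatives of order less than $n$.

Given a triple in $\mathcal K$, evaluate $\mathfrak m$ and the $R_j$ at $(\tilde u,v,y)$. Extend the resulting function $m(s)$ as a constant for $s<s_0$, and extend each $R_j$ by zero. Then

$$|m-Q|+|Dm|\le C\epsilon,\qquad|R_1|\le C\epsilon^2,\qquad|R_2|\le C\epsilon^3e^{-\sigma(s-s_0)} .$$

Define a new triple by

$$u_{\rm new}=\mathcal L^{-1}\bigl[q_K(s,u)-m+R_0\bigr],\qquad Dv_{\rm new}=\Bigl(\frac{A(D)}D\Bigr)^{-1}R_1,\qquad y_{\rm new}=(P(D)-Q)^{-1}R_2,$$

with $v_{\rm new}(s_0)=0$. The second inverse exists by Lemma 3.4. The third is taken in the weighted space.

For small $\epsilon$, independently of $K$ and $s_0$, and for large $C_K$, this map sends $\mathcal K$ into itself. It is continuous by dominated convergence. By the Schauder–Tychonoff theorem, a continuous self-map of a nonempty compact convex set in a locally convex space has a fixed point. Call it $(u_K,v_K,y_K)$.

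Take $C\epsilon\le\gamma$, and let $\eta$ correspond to $\delta$ in Lemma 3.5. Increase $s_0$, independently of $K$, until $e^{-ns_0}g(\eta)\le\eta$ and $|R_0|\le\eta$. The lemma gives $\tilde u_K=u_K$. Thus the fixed point solves (16)–(18) on $[s_0,\infty)$, with $q_K$ in place of $e^{-ns}g$.

**Step 3: Removing the truncation.** Fix $S>s_0$. Suppose that $u_K(s)\le\beta$ for some $s\in[s_0,S]$ and $\beta>0$. Since $|Du_K|\le1$, Lemma 3.5 gives

$$C_1\ge\int_0^1\min\{K,\ e^{-n(S+1)}g(\beta+r)\}\,dr .$$

By (2), the right side tends to infinity as $\beta\to0$ and $K\to\infty$. Hence, for large $K$, the function $u_K$ has a positive lower bound on $[s_0,S]$ that does not depend on $K$. The truncation is then inactive on that interval.

The Arzelà–Ascoli theorem and a diagonal argument give a solution of (16)–(18) on $[s_0,\infty)$ with $0<u\le\delta$ and $|D\vartheta-\omega|\le\epsilon$. In the original time, its speed is at least $c/(T-t)$, so it is singular. Lemma 3.1 gives $\liminf d=0$. ∎

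### A.3 Proof of Proposition 4.3

**Step 1: Initial states.** Select two bodies $A$ and $B$ as follows.

- *Case I ($M\ge2$).* They are a closest pair of passive bodies at $t=0$.
- *Case II ($M=1$).* Body $A$ is the passive body and $B$ is follower 2.

Choose coordinates with $x_A(0)=0$ and $x_B(0)=(\ell_0+2)a$, where $|a|=1$. In Case I, $\ell_0>0$ is given. In Case II, we will choose $\ell_0\ge2$. Let $\Pi$ be the orthogonal projection onto $a^\perp$, and put $m=n-1\ge2$.

The constants $C$, $c$ and $O(\cdot)$ depend only on $n$ and $\min\{\ell_0,2\}$. We first choose $\theta$ small and set $\epsilon=\theta^4$. We then choose $\ell_0$ large in Case II, and finally $v_0\ge1$ large.

Start follower 1 with

$$x_1(0)=(1+2\epsilon)a+h_0,\qquad\dot x_1(0)=-v_0a,\qquad h_0\in a^\perp,\quad|h_0|\le\theta .$$

All other initial derivatives of the followers are zero. Place any remaining followers on the negative $a$-axis, at distance at least $3$ from every other body. Suppose, for contradiction, that every $h_0$ gives a collision-free solution on $[0,1]$.

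**Step 2: Removing the bounded and nominal forces.** For $S\in\{A,B\}$, let $\Gamma_S=(g(d_{1S})-g(\epsilon))^+$. Write $\mathcal I$ for $n$-fold integration from $0$. Define

$$\tilde x_1=x_1(0)-v_0ta+\mathcal I(\Gamma_A\nu_{1A}+\Gamma_B\nu_{1B}),\qquad Y=v_0t+\mathcal I(\Gamma_A+\Gamma_B).$$

In Case II, put $\tilde x_B=x_B(0)-\mathcal I(\Gamma_B\nu_{1B})$. For every other body, put $\tilde x_j=x_j(0)$. Then $|\tilde x_i^{(j)}|\le Y^{(j)}$ for $1\le j\le m$.

Call a pair *extra* if it contains a follower and is neither $(1,A)$ nor $(1,B)$. While all extra pairs have clearance at least $\epsilon$, Gronwall's inequality bounds $|X|$ by a constant times $v_0+Y^{(m)}$. Integrating the omitted forces then gives

$$|x_i-\tilde x_i|\le C_*\Bigl(t+\int_0^tY\Bigr)\tag{19}$$

for all bodies. Here $C_*\ge1$ is independent of $v_0$ and $h_0$, and it depends on the law only through $g(\epsilon)$.

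Let $t^*<1$ be the first time at which the right side of (19) equals $\epsilon/2$ or an extra pair has clearance $\epsilon$. We work before $t^*$, and check in Step 4 that it is not reached. For $S\in\{A,B\}$, we have $|\tilde x_1-\tilde x_S|\ge1-\epsilon$. On the support of $\Gamma_S$, we also have

$$|\tilde x_1-\tilde x_S|\le1+2\epsilon,\qquad\nu_{1S}=\tilde x_1-\tilde x_S+O(\epsilon).\tag{20}$$

**Step 3: One rebound.** Set $(S_k,a_k)=(A,a)$ for even $k$ and $(S_k,a_k)=(B,-a)$ for odd $k$. Put $z_k=\tilde x_1-\tilde x_{S_k}$. Let $t_0=0$, and let $t_{k+1}$ be the first time after $t_k$ at which $a_{k+1}\cdot z_{k+1}=1+2\epsilon$. Define

$$h_k=\Pi z_k(t_k),\qquad v_k=\dot Y(t_k),\qquad\ell_k=a\cdot\tilde x_B(t_k)-2 .$$

The induction hypothesis $(H_k)$ consists of the following bounds at $t_k$:

$$|h_k|\le\theta,\qquad\ell_k\ge\ell_0/2,\qquad|\Pi\tilde x_B|\le\theta^2\ell_k,\qquad|\dot z_k+v_ka_k|\le v_k/4,$$

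$$Y^{(j)}\le m!\,6^m\,v_k^j\,\ell_k^{1-j}\qquad(2\le j\le m).$$

It holds for $k=0$. Assume $(H_k)$, put $\sigma=v_k(t-t_k)$, and consider times before $t_{k+1}$ with $\sigma\le\ell_k$. By (20), only $\Gamma=\Gamma_{S_k}$ can be nonzero. With $\nu=\nu_{1S_k}$, set

$$y(t)=\int_{t_k}^t\frac{(t-s)^m}{m!}\,\Gamma\,ds,\qquad w(t)=\int_{t_k}^t\frac{(t-s)^m}{m!}\,\Gamma\nu\,ds .$$

By $(H_k)$, the degree-$m$ Taylor polynomials at $t_k$ of $Y$ and the $\tilde x_i$ have $j$th derivatives $O(v_k^j\ell_k^{1-j})$ for $j\ge1$. In particular, they move by $O(\sigma)$. Let $\zeta(\sigma)$ be the Taylor polynomial of $z_k$. Then $z_k-\zeta$ equals $2w$ if $S_k$ is a follower, and $w$ otherwise.

For $\sigma\le3\theta^2$, we have $\frac d{d\sigma}|\zeta|\le-\frac12$. Hence $|\zeta(\sigma_0)|=1+2\epsilon$ for some $\sigma_0\le\theta^2$, and $\Gamma$ vanishes before $\sigma_0$.

At $\sigma_0+8\epsilon$ we have $|\zeta|\le1-2\epsilon$, while $|z_k|\ge1-\epsilon$. So $y\ge\epsilon/2$ at that time. The ratio $y/(\sigma-\sigma_0)^m$ is nondecreasing and $m\ge2$. Therefore, throughout the stage,

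$$\sigma-\sigma_0\le8\epsilon+12\sqrt{\epsilon y}.\tag{21}$$

Let $e=\zeta(\sigma_0)/|\zeta(\sigma_0)|=a_k+h_k+O(\theta^2)$. Consider a time in the support of $\Gamma$, and suppose that $\nu\cdot e\ge\frac12$ at all earlier times in that support. By (20),

$$1+2\epsilon\ge e\cdot z_k\ge1+2\epsilon-C(\sigma-\sigma_0)+y/2 .$$

With (21), this gives $y\le C\epsilon$, $\sigma-\sigma_0\le C\epsilon$ and $\nu=e+O(\epsilon)$. There is thus no first time in the support with $\nu\cdot e\le\frac12$, and these bounds hold on the whole support. Consequently,

$$w=y\bigl(a_k+h_k+O(\theta^2)\bigr),\qquad\dot w=\dot y\bigl(a_k+h_k+O(\theta^2)\bigr).$$

Since $z_{k+1}(t)=z_{k+1}(t_k)+w+O(\sigma)$,

$$a_{k+1}\cdot z_{k+1}-(1+2\epsilon)=\ell_k-4\epsilon+O(\sigma)-y\bigl(1+O(\theta^2)\bigr).$$

The left side is nonnegative during the stage. Together with (21), this gives $y\le2\ell_k$ and $\sigma\le C\theta^2\sqrt{\ell_k}<\ell_k$. So the stage does end, and at $t_{k+1}$,

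$$y=\ell_k\bigl(1+O(\theta^2)\bigr),\qquad h_{k+1}=(1+\ell_k)h_k+O(\theta^2\ell_k).\tag{22}$$

**Step 4: Closing the induction.** We show that $(H_{k+1})$ holds whenever $|h_{k+1}|\le\theta$.

*Velocities.* Convexity of $y$ gives $\dot y(t_{k+1})\ge y/(t_{k+1}-t_k)\ge c\theta^{-2}v_k$. Hence

$$v_{k+1}\ge c\theta^{-2}v_k\ge10v_k,\qquad\dot z_{k+1}(t_{k+1})=v_{k+1}\bigl(-a_{k+1}+O(\theta)\bigr).$$

In particular, the crossing that defines $t_{k+1}$ is transversal. This does not require $|h_{k+1}|\le\theta$.

*Higher derivatives.* Let $t'$ be the last time of the stage in the support of $\Gamma$, and put $\tau=t_{k+1}-t'$. After $t'$, the function $y$ is a polynomial in $t-t'$ with nonnegative coefficients, and $y(t')\le C\epsilon$. At $t_{k+1}$ this gives

$$y^{(j)}\le m!\,\dot y\,\tau^{1-j},\qquad\tau\dot y\ge\ell_k/2 .$$

Since $\ell_{k+1}\le3\ell_k$, we obtain $y^{(j)}\le m!\,6^{m-1}v_{k+1}^j\ell_{k+1}^{1-j}$. The Taylor polynomial of $Y$ adds at most $C\theta^4v_{k+1}^j\ell_{k+1}^{1-j}$. The last bound of $(H_{k+1})$ follows.

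*Position of $B$.* In Case I, $\tilde x_B$ is constant. In Case II, $\tilde x_B$ moves by $O(\sigma)$ in even stages, and $\tilde x_1+\tilde x_B$ moves by $O(\sigma)$ in odd stages. Thus

$$\tilde x_B(t_{k+1})=\begin{cases}\tilde x_B(t_k)+O(\sqrt{\ell_k}),&k\text{ even},\\[2pt]2\tilde x_B(t_k)+O(\sqrt{\ell_k}),&k\text{ odd}.\end{cases}$$

By induction and summation of a geometric series,

$$2^{-\lfloor k/2\rfloor}\tilde x_B(t_k)=(\ell_0+2)a+O(\sqrt{\ell_0}),$$

uniformly in $k$. Choosing $\ell_0\ge C\theta^{-4}$ gives the two remaining bounds of $(H_{k+1})$.

*The time $t^*$ is not reached.* We have $\ell_k\le3^k\ell_0$ and $v_k\ge10^kv_0$. Stage $k$ lasts at most $\ell_k/v_k$, and $Y\le C3^k\ell_0$ during it. Hence

$$t+\int_0^tY\le C\ell_0(1+\ell_0)/v_0 .$$

For large $v_0$, the right side of (19) therefore stays below $\epsilon/2$.

In both cases $a\cdot\tilde x_1\ge0$ and $a\cdot\tilde x_B\ge2$ throughout. This keeps the remaining followers clear, and in Case II it keeps $B$ clear of $A$. In Case I, $\tilde x_1$ stays within $O(\theta)$ of the segment from $x_A(0)$ to $x_B(0)$. Because $A$ and $B$ are a closest pair, every other passive center is farther than $\sqrt3$ from this segment. So no extra pair reaches clearance $\epsilon$.

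**Step 5: Selecting an orbit.** If $p=1$, then every $h_k$ is zero and the induction continues forever.

For $p\ge2$, let $\Omega_0=\{h_0\in a^\perp:|h_0|<\theta\}$. Suppose that an open set $\Omega_k\subset\Omega_0$ has the following properties:

- $(H_0),\dots,(H_k)$ hold on $\overline{\Omega_k}$, and $t_k$ and $h_k$ are continuous there;
- $|h_k|=\theta$ on $\partial\Omega_k$;
- the Brouwer degree $\deg(h_k,\Omega_k,0)$ equals $1$.

Continuous dependence and transversality make $t_{k+1}$ and $h_{k+1}$ continuous on $\overline{\Omega_k}$. On $\partial\Omega_k$, Eqn. (22) gives

$$h_{k+1}\cdot h_k\ge(1+\ell_k)\theta^2-C\theta^3\ell_k>\theta^2 .$$

By homotopy invariance and excision, the set $\Omega_{k+1}=\{h_0\in\Omega_k:|h_{k+1}|<\theta\}$ has the same three properties. The nested compact sets $\overline{\Omega_k}$ are nonempty, so they have a common point.

For that initial state, $t_k<1$ and $\dot Y(t_k)\ge10^kv_0$ for every $k$. But $\dot Y$ is bounded on $[0,1]$ along a collision-free solution. This contradiction proves the proposition.

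If $g(\epsilon)=0$, none of the choices above depends on the law, which proves Remark 4.1. ∎
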